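# Multistage Stochastic Linear Problems and Treewidth: the Gaussian and Totally Unimodular Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic linear problems are ♯P-hard to solve to high accuracy, and the general polynomial algorithms known so far fix the number of recourse variables or constraints. We show, in two settings, that one can fix a treewidth instead. Each stage may then have any number of variables, constraints and random coefficients.

We consider stagewise independent problems with bounded variables, linearly penalized constraints, data of magnitude at most $L$, a state of fixed dimension and stage graphs of fixed treewidth.

- If every cost and right-hand side contains an independent Gaussian term of standard deviation $\sigma$, a deterministic algorithm solves the problem within $\varepsilon$ in time polynomial in the input size, the horizon, $L$, $1/\sigma$ and $\log(1/\varepsilon)$. For two-stage problems no dimension needs to be fixed.
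- If the matrices are totally unimodular, the bounds and penalties are integers, and the costs and right-hand sides are independent integers, there is an exact quantization with signed weights. For a fixed horizon it gives the exact solution in time polynomial in the input size and $L$.

Both settings are ♯P-hard without the treewidth bound. Treewidth two is ♯P-hard outside them.

## 1 Multistage stochastic linear programming

### 1.1 The problem and its cost-to-go functions

We study the problem

$$
\begin{aligned}
\min\quad & c_0^\top x_0+\mathbb E\Big[\sum_{t=1}^T \mathbf c_t^\top \mathbf y_t+h_t(\mathbf A_t\mathbf y_t+\mathbf B_t\mathbf x_{t-1}-\mathbf b_t)\Big]\\
\text{s.t.}\quad & \mathbf x_0\equiv x_0\in X_0,\qquad \mathbf y_t\in Y_t,\qquad \mathbf x_t=(\mathbf y_{t,1},\dots,\mathbf y_{t,d}) &&\forall t\in[T]\\
& \mathbf y_t\text{ is a function of the data of stages }1,\dots,t &&\forall t\in[T].
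\end{aligned}
$$

Here $X_0\subset\mathbb R^{n_0}$ is a nonempty rational polytope and $h_t(v)=\max_{\lambda\in\Lambda_t}\lambda^\top v$. The sets $Y_t\subset\mathbb R^{n_t}$ and $\Lambda_t\subset\mathbb R^{q_t}$ are rational boxes with nonempty interior. The first $d\ge1$ coordinates of $\mathbf y_t$ form the *state*. The case $T=1$ is the two-stage problem, in which the state plays no role.

A side $[0,p]$ of $\Lambda_t$ encodes an inequality whose violation costs $p$ per unit, and a side $[-p,p]$ encodes an equality. Adding slack variables gives a multistage stochastic linear problem (MSLP) with complete recourse.

A *factor* is a random variable in $[-1,1]$ that is either uniform or finitely supported, with rational atoms and probabilities. At stage $t$, the entries of $\mathbf A_t,\mathbf B_t,\bar{\mathbf c}_t,\bar{\mathbf b}_t$ are rational affine functions of a vector $\zeta_t$ of factors, and

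$$\mathbf c_t=\bar{\mathbf c}_t+\sigma\gamma_t,\qquad \mathbf b_t=\bar{\mathbf b}_t+\sigma\gamma'_t .$$

The number $\sigma\in[0,1]$ is rational and $\gamma_t,\gamma_t'$ are standard Gaussian vectors. All factors and Gaussian coordinates, over all stages, are independent.

We write $\mathfrak s$ for the encoding length of the instance. It exceeds $T$ and the sum of all dimensions. The integer $L\ge1$ bounds the affine functions above, in absolute value, on the cube of factors. It also bounds the coordinates of the points of $X_0,Y_t,\Lambda_t$. Put $\mathcal Q=[-L,L]^d$.

Define

$$(\mathcal B_tW)(x)=\mathbb E\Big[\min_{y\in Y_t}\ \mathbf c_t^\top y+h_t(\mathbf A_ty+\mathbf B_tx-\mathbf b_t)+W(y_1,\dots,y_d)\Big].$$

The expected cost-to-go functions are $V_{T+1}=0$ and $V_t=\mathcal B_tV_{t+1}$. The optimal value is $\min_{x\in X_0}c_0^\top x+V_1(x)$. The operator $\mathcal B_t$ preserves convexity, and $|\mathcal B_tW-\mathcal B_tW'|\le\sup_{\mathcal Q}|W-W'|$. The *greedy policy* for $(W_t)$ chooses, at stage $t$, a minimizer in the definition of $\mathcal B_tW_{t+1}$.

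### 1.2 The graph of a stage

**Definition.** The *stage graph* $G_t$ has one vertex for each variable, each row and each factor of stage $t$. Row $i$ is adjacent to variable $j$ if $\mathbf A_{t,ij}\not\equiv0$. A factor is adjacent to every row and every variable whose data it affects.

The data of a row are its entries in $\mathbf A_t,\mathbf B_t,\bar{\mathbf b}_t$. The data of a variable are its entries in $\mathbf A_t,\bar{\mathbf c}_t$.

Suppose that each factor affects a single entry, and that the bipartite graph of $\mathbf A_t$ has treewidth $k$. Then $G_t$ has treewidth at most $\max(k,2)$. A factor shared by many entries, or a dense row or column, adds at most one.

**Running example.** Consider $n$ sites on a line, with $y_j\in[0,L]$ the amount that leaves site $j$ and $y_0=x$:

$$V(x)=\mathbb E\Big[\min_{y\in[0,L]^n}\ \sum_{j=1}^n\mathbf c_jy_j+\sum_{j=1}^n|y_j-y_{j-1}-\mathbf b_j|\Big].$$

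The rank of the matrix and the number of random coefficients grow with $n$. With independent coefficients, the stage graph is a tree.

### 1.3 Quantization and main results

An *exact quantization* replaces the law of the data by finitely many scenarios without changing the functions $V_t$. Forcier, Gaubert and Leclère [10] construct one for random costs, with one scenario for each cone of a common refinement of normal fans. When the dimensions, the horizon and the number of constraint scenarios are fixed, they can list these cones in polynomial time.

When the dimension grows, there are exponentially many cones. We show that bounded treewidth allows one to sum over the cones without listing them.

**Theorem 1 (Gaussian data).** *Fix $k$ and $d$. Assume that $\sigma>0$ and that every stage graph has treewidth at most $k$. Given $\varepsilon=2^{-r}$, a deterministic algorithm computes the following in time polynomial in $\mathfrak s$, $L$, $1/\sigma$ and $\log(1/\varepsilon)$:*

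1. *the optimal value, within $\varepsilon$;*
2. *polynomials $W_2,\dots,W_T$, convex on $\mathcal Q$, with $|W_t-V_t|\le\varepsilon$ on $\mathcal Q$;*
3. *a point $x_0\in X_0$ which, followed by the greedy policy for $(W_t)$ with $W_{T+1}=0$, is $\varepsilon$-optimal.*

The horizon, the dimensions $n_0,n_t,q_t$ and the number of factors are all part of the input. The matrices may be random.

**Corollary 2.** *Fix $k$ and $d$. If $\sigma=0$ and every stage graph has treewidth at most $k$, the same output can be computed deterministically in time polynomial in $\mathfrak s$, $L$ and $1/\varepsilon$.*

We call an instance *unimodular* if:

- $\sigma=0$ and $n_0=d$;
- each matrix $[A_t\ B_t]$ is deterministic and totally unimodular;
- the boxes $Y_t$ and $\Lambda_t$ have integer endpoints;
- the entries of $\mathbf c_t$ and $\mathbf b_t$ are independent and integer valued.

This covers network flow recourse with random costs, demands and capacities. A single stage can have exponentially many scenarios.

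**Theorem 3 (Unimodular data).** *Fix $k$ and $d$, and consider unimodular instances whose stage graphs have treewidth at most $k$.*

1. *For each $t$, one can compute in time polynomial in $\mathfrak s$ and $L$ polytopes $C_j\subset\mathbb R^{2d}$, affine functions $\alpha_j$ and rational weights $p_j$ of either sign with the following property. For every continuous convex $W$ on $\mathcal Q$ and every $x\in\mathcal Q$,*
$$(\mathcal B_tW)(x)=\sum_j p_j\,\min\{\alpha_j(x,\xi)+W(\xi)\mid (x,\xi)\in C_j\},\tag{1}$$
*where an infeasible term counts as $0$.*
2. *If $T$ is also fixed, the functions $V_t$ on $\mathcal Q$, the optimal value and an optimal $x_0$ can be computed exactly in time polynomial in $\mathfrak s$ and $L$.*

Section 2 gives the tools, and Sections 3 and 4 prove the theorems. Section 5 discusses earlier work and proves the hardness results.

## 2 Reduction to a sum over the normal fan

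### 2.1 Optimality is a local condition

Fix a stage and drop the index $t$. Let $W$ be convex and differentiable. The stage problem is to minimize over $y\in Y$ and maximize over $\lambda\in\Lambda$ the function

$$\mathcal S(y,\lambda)=c^\top y+\lambda^\top(Ay+Bx-b)+W(y_1,\dots,y_d).$$

Put $N=n+q$, $z=(y,\lambda)$, $Z=Y\times\Lambda=\prod_{i\in[N]}[l_i,u_i]$, and

$$M=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\qquad g=(c,\ b-Bx).$$

We pad $\nabla W$ with zeros. Then $z$ is a saddle point if and only if $-(Mz+\nabla W+g)$ lies in the normal cone $\mathcal N_Z(z)$. This means that, for each $i$,

$$
(Mz+\nabla W+g)_i\ \begin{cases}\ge0&\text{if }z_i=l_i,\\ =0&\text{if }l_i<z_i<u_i,\\ \le0&\text{if }z_i=u_i.\end{cases}\tag{2}
$$

Condition $i$ involves only the vertex $i$, its neighbours and the state. We will therefore use the saddle point, rather than the noise, as the variable of integration.

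### 2.2 The normal fan tiles the space of noises

A word $e\in\{-,0,+\}^N$ defines a relatively open face $Z_e$ of $Z$ and its normal cone $\mathcal N_e$:

| $e_i$ | $z\in Z_e$ | $\nu\in\mathcal N_e$ |
|---|---|---|
| $-$ | $z_i=l_i$ | $\nu_i\le0$ |
| $0$ | $l_i<z_i<u_i$ | $\nu_i=0$ |
| $+$ | $z_i=u_i$ | $\nu_i\ge0$ |

Let $J=J(e)=\{i\mid e_i=0\}$. The set $Z_e\times\mathcal N_e$ has dimension $N$, with coordinates $(z_J,\nu_{J^c})$. We write $\rho$ for the standard Gaussian density on $\mathbb R$.

**Lemma 4.** *Let $F:\mathbb R^N\to\mathbb R^N$ be a polynomial map whose Jacobian $H(z)$ has a positive definite symmetric part for all $z\in Z$. For each $\gamma\in\mathbb R^N$ there is a unique $z^*\in Z$ with $-F(z^*)-\gamma\in\mathcal N_Z(z^*)$. If $\gamma$ is standard Gaussian and $f$ is a polynomial, then*

$$
\mathbb E f(z^*,\gamma)=\sum_{e}\int_{Z_e\times\mathcal N_e}f\big(z,-F(z)-\nu\big)\,\det H_{JJ}(z)\prod_{i=1}^N\rho\big(F_i(z)+\nu_i\big)\,dz_J\,d\nu_{J^c}.\tag{3}
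$$

*The empty determinant is $1$.*

*Proof.* The map $F+\gamma$ is continuous and strongly monotone on the compact convex set $Z$. Its variational inequality thus has exactly one solution [9, Chapter 2]. Hence $(z,\nu)\mapsto\gamma=-F(z)-\nu$ is a bijection from the disjoint union of the sets $Z_e\times\mathcal N_e$ onto $\mathbb R^N$.

On $Z_e\times\mathcal N_e$, the Jacobian of this map is block triangular, with diagonal blocks $-H_{JJ}$ and $-I$. The matrix $H_{JJ}$ has a positive definite symmetric part, so its determinant is positive. Changing variables on each piece gives (3). ∎

### 2.3 Summing one vertex at a time

We use the classical elimination scheme [4] in the following form. Each vertex $v$ of a graph $G$ owns some variables, and we compute in a commutative algebra of expressions in these variables. We are given commuting linear maps $\mathcal L_v$. The map $\mathcal L_v$ removes the variables of $v$, introduces no variable of another vertex, and satisfies $\mathcal L_v(\Phi'\Phi)=\Phi'\mathcal L_v(\Phi)$ whenever $\Phi'$ does not involve $v$.

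**Lemma 5.** *Fix $k$ and let $G$ have treewidth at most $k$. Suppose that each of $\Phi_1,\dots,\Phi_K$ involves only a clique of $G$. Then $(\prod_v\mathcal L_v)(\prod_a\Phi_a)$ can be evaluated by multiplications and one application of each $\mathcal L_v$. Each $\Phi_a$ and each intermediate result is used once and involves at most $k+1$ vertices. The order of the operations is found in polynomial time.*

*Proof.* A tree decomposition of width $k$ can be found in linear time [5]. It gives an order of the vertices with the following property. If we delete the vertices in turn, each time making the neighbours of the deleted vertex a clique, then each vertex has at most $k$ neighbours when it is deleted.

Keep a list of expressions, each involving a clique of the current graph. To delete $v$, multiply the expressions that involve $v$, apply $\mathcal L_v$, and put the result in their place. At the end, multiply the remaining scalars. ∎

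## 3 Gaussian data

### 3.1 The sum over the normal fan is computable

Let $F(z,\zeta)$ be a polynomial map to $\mathbb R^N$, where $\zeta$ is a vector of $m$ independent factors. The graph $G(F)$ has the coordinates of $z$ and of $\zeta$ as vertices. For each $i$ and each monomial of $F_i$, the vertex $i$ and the variables of that monomial are pairwise adjacent. Polynomials are encoded as lists of terms, with rational coefficients and unary exponents.

**Theorem 6.** *Fix $k$. Let $Z$ be a rational box with nonempty interior. Assume that $G(F)$ has treewidth at most $k$ and that, on $Z\times[-1,1]^m$, the Jacobian $H=\partial F/\partial z$ has a positive definite symmetric part and $|F_i|\le K$ for all $i$, where $K$ is a given integer.*

*Let $\gamma$ be standard Gaussian and independent of $\zeta$, and let $z^*$ solve $-F(z^*,\zeta)-\gamma\in\mathcal N_Z(z^*)$. For any given polynomial $f$, the number $\mathbb E f(z^*,\gamma,\zeta)$ can be computed within $\varepsilon$ in time polynomial in the input size, $K$ and $\log(1/\varepsilon)$.*

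*Proof.* Here "polynomial" refers to these three quantities. By linearity we may assume that $f=z^\alpha\gamma^a\zeta^\beta$ is a monomial. We apply (3) conditionally on $\zeta$.

*Step 1: truncation.* Restrict the integrals in (3) to $\|\nu\|_\infty\le\bar\nu:=K+r$. This discards only realizations with $\|\gamma\|_\infty>r$. By the Cauchy–Schwarz inequality, the error is at most $(\mathbb Ef^2)^{1/2}(2Ne^{-r^2/2})^{1/2}$. Since $\mathbb Ef^2\le2^{\rm poly}$, a polynomially bounded integer $r$ makes this at most $\varepsilon/2$.

*Step 2: a polynomial integrand.* On the remaining domain, $|F_i+\nu_i|\le2K+r$. For $0<\eta\le1/2$, the Taylor series of the exponential gives a rational polynomial $p$ with $|p-\rho|\le\eta$ on $[-2K-r,2K+r]$. Its degree is $O((2K+r)^2+\log(1/\eta))$.

Replacing $\rho$ by $p$ changes the product in (3) by at most $N\eta$. The number $3^N$ of words, the volumes of the domains, and the suprema of $|f|$ and $|\det H_{JJ}|$ on them are all at most $2^{\rm poly}$. So some $\eta$ with $\log(1/\eta)$ polynomial gives an error of at most $\varepsilon/2$.

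Put $p_i(s)=(-s)^{a_i}p(s)$, and let $D$ bound the degrees of the $p_i$. It remains to compute exactly the rational number

$$
I=\mathbb E\sum_e\int_{Z_e\times\mathcal N_e,\ \|\nu\|_\infty\le\bar\nu}z^\alpha\zeta^\beta\,\det H_{JJ}\,\prod_ip_i(F_i+\nu_i)\,dz_J\,d\nu_{J^c}.
$$

*Step 3: factorization.* For each $i\in[N]$, introduce a commuting variable $\theta_i$ with $\theta_i^{D+1}=0$, and two generators $\bar\psi_i,\psi_i$ of an exterior algebra. We work with elements of even degree in these generators, which form a commutative algebra. Vertex $i$ owns $z_i,\theta_i,\bar\psi_i,\psi_i$, and the vertex of a factor owns that factor.

For each term $\tau$ of $F_i$, put

$$\Phi_{i,\tau}=\exp(\theta_i\tau)\prod_j\Big(1+\frac{\partial\tau}{\partial z_j}\,\bar\psi_i\psi_j\Big).$$

This element involves only a clique of $G(F)$. Since $(\bar\psi_i\psi_j)^2=0$,

$$\prod_{i,\tau}\Phi_{i,\tau}=\prod_i\exp(\theta_iF_i)\ \prod_{i,j}\big(1+H_{ij}\bar\psi_i\psi_j\big).\tag{4}$$

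In the last product, the coefficient of $\prod_{i\in J}\bar\psi_i\psi_i$ is $\det H_{JJ}$. Indeed, the contributing terms correspond to the permutations of $J$, and reordering the generators produces the sign of the permutation.

Let $P_i$ be the linear map that sends $\theta_i^j$ to $p_i^{(j)}(0)$, so that $P_i(\exp(\theta_is))=p_i(s)$. Every element has a unique decomposition $\Phi=\Phi^0+\bar\psi_i\psi_i\Phi^1+\Phi^2$. Here $\Phi^0$ and $\Phi^1$ contain neither $\bar\psi_i$ nor $\psi_i$, and each term of $\Phi^2$ contains exactly one of them. Define

$$
\mathcal L_i\Phi=P_i\Big[\big(z_i^{\alpha_i}\Phi^0\big)_{z_i=l_i}\int_{-\bar\nu}^0e^{\theta_i\nu}d\nu+\int_{l_i}^{u_i}z_i^{\alpha_i}\Phi^1dz_i+\big(z_i^{\alpha_i}\Phi^0\big)_{z_i=u_i}\int_0^{\bar\nu}e^{\theta_i\nu}d\nu\Big].
$$

For a factor $\zeta_\ell$, let $\mathcal L_\ell$ multiply by $\zeta_\ell^{\beta_\ell}$ and take the expectation over $\zeta_\ell$. These maps satisfy the assumptions of Section 2.3.

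Apply all the maps to (4). Choosing one of the three summands in each $\mathcal L_i$ amounts to choosing a word $e$. For this word, the exterior algebra yields $\det H_{JJ}$, and the maps $P_i$ yield $\prod_ip_i(F_i+\nu_i)$. The result is therefore $I$, and Lemma 5 evaluates it.

*Step 4: sizes.* Every intermediate result involves at most $k+1$ vertices. Its degree in $(z,\zeta)$ is at most the sum of the degrees of the $\Phi_{i,\tau}$, which is polynomial. So it has polynomially many monomials.

Call *height* of an element the least $w$ such that multiplication by some positive integer at most $2^w$ gives integer coefficients whose absolute values sum to at most $2^w$. Each $\Phi_{i,\tau}$ has polynomial height, and height is subadditive under products. On elements of polynomial degree, each $\mathcal L_v$ increases the height by at most a polynomial amount. Since every result is used only once, all heights remain polynomial. ∎

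### 3.2 The expected cost for a given $x$

For the rest of Section 3, we make the assumptions of Theorem 1. We call a polynomial $W$ *admissible* if it is convex on $\mathcal Q$ and $\|\nabla W\|_\infty\le\mathfrak sL^2+1$ on $\mathcal Q$.

**Proposition 7.** *Let $W$ be admissible and let $x$ be rational with $\|x\|_\infty\le L$. Then $(\mathcal B_tW)(x)$ can be computed within $\varepsilon$ in time polynomial in $\mathfrak s$, $L$, $1/\sigma$, $\log(1/\varepsilon)$ and the sizes of $W$ and $x$. The dimension of $x$ is arbitrary.*

*Proof.* Put $\mu=\varepsilon/(NL^2)$ and $\mathcal S_\mu=\mathcal S+\frac\mu2(\|y\|_2^2-\|\lambda\|_2^2)$. The saddle values of $\mathcal S$ and $\mathcal S_\mu$ differ by at most $\varepsilon/2$. The saddle point of $\mathcal S_\mu$ is the point $z^*$ of Theorem 6 for

$$F=\sigma^{-1}\big(Mz+\nabla W+\mu z+(\bar{\mathbf c},\ \bar{\mathbf b}-\mathbf Bx)\big)$$

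and the Gaussian vector $(\gamma_t,\gamma_t')$. We check the hypotheses of that theorem.

- Since $M$ is skew-symmetric and $W$ is convex, the symmetric part of the Jacobian is at least $(\mu/\sigma)I$.
- The coordinates of $F$ are bounded by a polynomial in $\mathfrak s$, $L$ and $1/\sigma$.
- The graph $G(F)$ is contained in $G_t$ with a clique added on the $d$ state variables. Its treewidth is therefore at most $k+d$.

Finally, $\mathcal S_\mu$ is an explicit polynomial in $z$, the Gaussian vector and the factors. Apply Theorem 6 to it with accuracy $\varepsilon/2$. ∎

### 3.3 One convex polynomial for all $x$

**Proposition 8.** *Let $t\ge2$ and $\delta\in(0,1)$. Let $W$ be admissible, with $|W|\le\bar W$ on $\mathcal Q$ and $\bar W\ge1$. One can compute an admissible $W'$ with $|W'-\mathcal B_tW|\le\delta$ on $\mathcal Q$, in time polynomial in $\mathfrak s$, $L$, $1/\sigma$, $\log(\bar W/\delta)$ and the size of $W$. The size of $W'$ is bounded by a polynomial in the first four quantities alone.*

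*Proof.* The function $U=\mathcal B_tW$ is convex on $\mathbb R^d$. Since $|h(v)-h(v')|\le L\|v-v'\|_1$, it is $qL^2$-Lipschitz in each coordinate.

*Analyticity.* Let $\Psi$ be the random minimum inside $U(0)$, and put $\mathbf a=\mathbf Bx/\sigma$. Translating the Gaussian vector $\gamma'$ gives

$$U(x)=\mathbb E\big[\Psi\,\exp\big(-\mathbf a^\top\gamma'-\tfrac12\mathbf a^\top\mathbf a\big)\big].$$

The right-hand side is an entire function of $x\in\mathbb C^d$. Given $\mathbf a$, the squared modulus of the exponential has mean $\exp\|\mathbf a\|_2^2$. Moreover, $(\mathbb E\Psi^2)^{1/2}\le\bar W+{\rm poly}(\mathfrak s,L)$. By the Cauchy–Schwarz inequality, on the polydisc of radius $4L$,

$$|U|\le\Gamma:=\big(\bar W+{\rm poly}(\mathfrak s,L)\big)\exp\big(8qd^2L^4/\sigma^2\big).$$

Thus $\log\Gamma$ is polynomial, and the Taylor coefficients of $U$ at $0$ satisfy $|U_\alpha|\le\Gamma(4L)^{-|\alpha|}$.

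*Truncation.* Put $\eta=\delta/(2dL^2)$. On the polydisc of radius $2L$, the terms of degree above $D$ sum to at most $\Gamma\sum_{j>D}(j+1)^d2^{-j}$. This is at most $\eta/(4d)$ for some $D=O(\log(\Gamma/\eta))$.

Let $P$ be obtained by approximating each $U_\alpha$ with $|\alpha|\le D$ within $\eta/(4d(D+1)^d(2L)^D)$, by a dyadic number of matching precision. Then $|P-U|\le\eta/(2d)$ on that polydisc. The size of $P$ does not depend on the size of $W$.

*Computing the coefficients.* For a step $\kappa\le1/D$, the forward difference $\kappa^{-|\alpha|}\Delta_\kappa^\alpha U(0)$ is an average of $\partial^\alpha U$ over points of $[0,D\kappa]^d$. By Cauchy's estimates, it differs from $\alpha!\,U_\alpha$ by at most $dD\kappa\,(D+1)!\,\Gamma$. Errors in the values of $U$ are amplified by at most $(2/\kappa)^D$. So it suffices to take $\log(1/\kappa)$ polynomial, and to evaluate $U$ to polynomially many bits at polynomially many points of $[0,1]^d$. Proposition 7 does this.

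*Convexity.* By Cauchy's estimates again, on $\mathcal Q$ the function $P-U$, its first partial derivatives and the operator norm of its Hessian are at most $\eta$ in absolute value. Hence $W'=P+\frac\eta2\|x\|_2^2$ is convex on $\mathcal Q$ and within $\delta$ of $U$. It also satisfies $\|\nabla W'\|_\infty\le qL^2+\eta(1+L)\le\mathfrak sL^2+1$. ∎

### 3.4 Extension to multistage

*Proof of Theorem 1.* Put $\delta=\varepsilon/(2T)$ and $W_{T+1}=0$. For $t=T,\dots,2$, Proposition 8 gives an admissible $W_t$ with $|W_t-\mathcal B_tW_{t+1}|\le\delta$ on $\mathcal Q$. By induction, $|W_t-V_t|\le(T+1-t)\delta$ on $\mathcal Q$.

Since $|V_t|\le T\cdot{\rm poly}(\mathfrak s,L)$ on $\mathcal Q$, a single bound $\bar W$ serves at all stages. The sizes of the $W_t$ therefore have a common polynomial bound, and the total time is polynomial.

It remains to minimize the convex function $\Theta(x)=c_0^\top x+(\mathcal B_1W_2)(x)$ on $X_0$. Proposition 7 evaluates it to any accuracy. We use the following result [11, Section 4.3]. Given a convex body by a weak membership oracle, together with an inscribed and a circumscribed ball, a linear function can be weakly optimized over it in oracle-polynomial time.

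Work in the affine hull of $X_0$, where linear programming provides an inscribed ball. Apply the result to $\{(x,v)\mid x\in X_0,\ \Theta(x)\le v\le\bar\Theta+2\}$, where $\bar\Theta$ bounds $|\Theta|$ on $X_0$. Moving the output slightly toward the centre of the inscribed ball of this body makes it feasible. We obtain $x_0\in X_0$ with $\Theta(x_0)\le\min\Theta+\delta$.

Now $\min\Theta$ is within $(T-1)\delta$ of the optimal value. Evaluating $\Theta(x_0)$ within $\delta$ thus gives item 1.

Along the greedy policy, stagewise independence shows that the expectation of the cost of stage $t$ plus $W_{t+1}(\mathbf x_t)$ equals $\mathbb E(\mathcal B_tW_{t+1})(\mathbf x_{t-1})$. For $t\ge2$, this is at most $\mathbb EW_t(\mathbf x_{t-1})+\delta$. Summing over $t$, the policy costs at most $\Theta(x_0)+(T-1)\delta$. This exceeds the optimal value by at most $2T\delta=\varepsilon$. ∎

*Proof of Corollary 2.* Adding Gaussian terms of standard deviation $\sigma$ changes $\mathcal B_tW$ by at most $\sigma L(n_t+q_t)$, for every $W$. Run the algorithm above on the perturbed problem, with $\delta=\varepsilon/(6T)$ and $\sigma=\delta/(L\mathfrak s)$. For the original problem, we then have $|W_t-\mathcal B_tW_{t+1}|\le2\delta$, and $x_0$ minimizes $\Theta$ within $3\delta$. The same estimates give errors of at most $6T\delta$. ∎

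## 4 Totally unimodular data

Without a density, saddle points are often not unique and (3) is not available. We will count the saddle points on finer and finer grids, and extrapolate this count to $1$.

Fix a stage of an instance as in Theorem 3. Write $y=(\xi,w)$, where $\xi$ is the state. Split $Y=X\times Y'$, $c=(c_{\rm s},c')$ and $A=[A_{\rm s}\ A']$ accordingly. Put $\pi=(x,\xi)$, $R=[B\ A_{\rm s}]$ and $\Omega=\mathcal Q\times X$. Define the random convex function

$$\varphi(\pi)=\mathbf c_{\rm s}^\top\xi+\min_{w\in Y'}\big[\mathbf c'^\top w+h(A'w+R\pi-\mathbf b)\big].$$

Then $(\mathcal BW)(x)=\mathbb E\min_{\xi\in X}[\varphi(x,\xi)+W(\xi)]$.

### 4.1 The affine regions do not depend on the noise

The hyperplanes $a^\top\pi=j$, with $a\in\{0,\pm1\}^{2d}\setminus\{0\}$ and $j\in\mathbb Z$, subdivide $\Omega$ into $O(L^{2d})$ closed cells of all dimensions. The full-dimensional cells are integer translates of finitely many polytopes. So there is an integer $\Delta$, depending only on $d$, such that each of them has an interior point in $\Delta^{-1}\mathbb Z^{2d}$.

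**Lemma 9.** *For every realization of the data, $\varphi$ is affine on each cell. If $\pi\in\Delta^{-1}\mathbb Z^{2d}$, the saddle points $(w,\lambda)$ of the problem defining $\varphi(\pi)$ form a nonempty polytope with vertices in $\Delta^{-1}\mathbb Z^{N-d}$.*

*Proof.* Write $\Lambda=\prod_i[\lambda_i^-,\lambda_i^+]$. The minimum in $\varphi$ is the value of the linear problem

$$\min\{c'^\top w+(\lambda^+)^\top v^+-(\lambda^-)^\top v^-\mid A'w-v^++v^-=b-R\pi,\ w\in Y',\ v^\pm\ge0\}.$$

The matrix $[A'\ \ {-I}\ \ I\ \ R]$ is totally unimodular [18]. By Cramer's rule, each coordinate of a basic solution therefore has the form $j+a^\top\pi$, with $j\in\mathbb Z$ and $a\in\{0,\pm1\}^{2d}$.

Take an optimal basis at an interior point of a full-dimensional cell. It remains feasible on the whole cell, and its reduced costs do not depend on $\pi$. This proves the first claim.

The saddle points form the product of the primal and dual optimal sets. The primal set is the projection of a bounded face of the linear problem above, so its vertices have coordinates in $\Delta^{-1}\mathbb Z$. The dual problem has the same form, with matrix $-A'^\top$, integer right-hand side $c'$, and the two boxes exchanged. Its optimal set therefore has integer vertices. ∎

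### 4.2 The law of $\varphi$ on a cell

**Proposition 10.** *For each full-dimensional cell $C$, the law of the affine function $\varphi|_C$ can be computed in time polynomial in $\mathfrak s$ and $L$. In particular, its support has polynomial size.*

*Proof.* Choose an interior point $\pi=(x,\xi)$ of $C$ in $\Delta^{-1}\mathbb Z^{2d}$. The function $\varphi|_C$ is determined by the vector $\chi=(\varphi(\pi),\nabla\varphi(\pi))$.

Use the notation of Section 2.1, with $W=0$ and the first $d$ coordinates of $z$ frozen at $\xi$. The saddle points are the points $z$ that satisfy (2) for all $i>d$. Each of them gives the value of $\varphi$ at $\pi$ and a subgradient. Since $\varphi$ is differentiable at $\pi$, each of them satisfies

$$
\varphi(\pi)=\sum_{j\le n}y_j(g+Mz)_j-\sum_{i\le q}\lambda_ig_{n+i},\qquad\nabla_x\varphi=B^\top\lambda,\qquad\partial_{\xi_j}\varphi=(g+Mz)_j .
$$

Thus $\chi=\sum_{i\in[N]}\chi_i(z_i,g_i,(Mz)_i)$ at every saddle point, for explicit vector-valued functions $\chi_i$.

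For an integer $s\ge1$, let $\mathrm{ehr}(s)$ be the number of saddle points with coordinates in $(s\Delta)^{-1}\mathbb Z$. Ehrhart's theorem [3] states that the number of lattice points in the $s$-th dilate of a nonempty lattice polytope is a polynomial in $s$, of degree at most the dimension and with constant term $1$. By Lemma 9, it applies to $\mathrm{ehr}$ for every realization. Hence, for each vector $\chi_0$,

$$s\mapsto\mathbb E\big[\mathrm{ehr}(s)\,\mathbb 1_{\chi=\chi_0}\big]$$

is a polynomial of degree at most $N$ with constant term $\mathbb P[\chi=\chi_0]$. By interpolation, it suffices to compute these expectations for $s=1,\dots,N+1$.

Fix $s$, and let $\omega=(\omega_0,\dots,\omega_{2d})$ be formal variables. For $z_i$ and $v$ in $(s\Delta)^{-1}\mathbb Z$, put

$$\mathsf w_i(z_i,v)=\mathbb E\Big[\mathbb 1_{(2)}\ \omega^{(s\Delta)^2\chi_i(z_i,g_i,v)}\Big].$$

The expectation is over $g_i$ alone. The indicator tests condition (2) at $i$ with $(Mz)_i=v$, and equals $1$ for $i\le d$. The exponents are integers. Since the $g_i$ are independent,

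$$\mathbb E\big[\mathrm{ehr}(s)\,\omega^{(s\Delta)^2\chi}\big]=\sum_z\prod_{i\in[N]}\mathsf w_i\big(z_i,(Mz)_i\big),\tag{5}$$

where $z$ ranges over the grid points of $Z$ whose state is $\xi$.

We evaluate (5) by Lemma 5, on the bipartite graph of $A$. Vertex $i$ owns its grid value $z_i$ and a formal variable $\theta_i$. The edge $\{i,j\}$ carries the monomial $\theta_i^{s\Delta M_{ij}z_j}\theta_j^{s\Delta M_{ji}z_i}$. The product of these monomials is $\prod_i\theta_i^{s\Delta(Mz)_i}$. The map $\mathcal L_i$ replaces $\theta_i^{s\Delta v}$ by $\mathsf w_i(z_i,v)$ and sums over $z_i$.

Each intermediate result is a table indexed by at most $k+1$ grid values. Its entries are Laurent polynomials in at most $k+2d+2$ variables, with polynomially bounded exponents. Their coefficients are at most the total number of grid points, which is $2^{\rm poly}$. Their denominators divide the product of the denominators of the input probabilities. The computation is therefore polynomial. ∎

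### 4.3 Exact quantization with signed weights

Proposition 10 gives the law of $\varphi$ on each cell separately, but not the joint law over all cells. By convexity, this is enough.

**Lemma 11.** *Let $f$ be continuous and convex on $\Omega$, and fix $x\in\mathcal Q$. For a polytope $P\subset\Omega$, let $m(P)=\min\{f(x,\xi)\mid(x,\xi)\in P\}$, with $m(P)=0$ if there is no such $\xi$. Then*

$$m(\Omega)=\sum_{C\not\subset\partial\Omega}(-1)^{2d-\dim C}\,m(C),$$

*where the sum is over the cells that are not contained in the boundary of $\Omega$.*

*Proof.* Suppose that a hyperplane splits $P$ into two closed parts $P^+,P^-$ of the same dimension as $P$, with intersection $P^0$. We claim that

$$m(P)=m(P^+)+m(P^-)-m(P^0).$$

This is clear if the fiber over $x$ misses $P^+$ or $P^-$. Otherwise, the segment joining minimizers in $P^+$ and $P^-$ meets $P^0$. Convexity gives $m(P^0)\le\max(m(P^+),m(P^-))$, and the inclusions $P^0\subset P^\pm$ give equality. Since $m(P)=\min(m(P^+),m(P^-))$, the claim follows.

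Start from $\Omega$ and cut by the hyperplanes one at a time, applying the claim to each piece that is split. At every step, the relative interiors of the pieces partition the interior of $\Omega$, and each piece has the sign $(-1)^{2d-\dim}$. The final pieces are the cells in the statement. ∎

*Proof of Theorem 3.* Apply Lemma 11 to $f(x,\xi)=\varphi(x,\xi)+W(\xi)$ and take expectations. For each cell $C$, choose a full-dimensional cell $\hat C\supset C$. We obtain

$$(\mathcal BW)(x)=\sum_{C\not\subset\partial\Omega}\ \sum_\alpha(-1)^{2d-\dim C}\,\mathbb P\big[\varphi|_{\hat C}=\alpha\big]\ \min_{\xi:\,(x,\xi)\in C}\big[\alpha(x,\xi)+W(\xi)\big].$$

With Proposition 10, this proves item 1.

For item 2, suppose that $V_{t+1}$ is given on $\mathcal Q$ as a maximum of rational affine functions. The epigraph of each minimum in (1) is the projection of an explicit polyhedron of $\mathbb R^{2d+1}$. It is computed in polynomial time by $d$ steps of Fourier–Motzkin elimination.

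Collect the hyperplanes that define the domains of these functions, and those on which two affine pieces of one function agree. They form an arrangement of polynomially many hyperplanes in the fixed dimension $d$. On each open region of this arrangement in $\mathcal Q$, formula (1) expresses $V_t$ as an explicit affine function. Being convex and continuous, $V_t$ is the maximum of these functions on $\mathcal Q$.

Each stage takes time polynomial in $\mathfrak s$, $L$ and the size of the previous output, and $T$ is fixed. Finally, minimizing $c_0^\top x+V_1(x)$ on $X_0$ is a linear problem. ∎

## 5 Earlier and new complexity results

### 5.1 Earlier work

Two-stage problems with independent data are ♯P-hard [8, 12]. Buchheim [7] shows that a single uniform random variable suffices for hardness. The table lists the positive results closest to ours.

| Result | Fixed quantities | Data | Accuracy |
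|---|---|---|---|
| Forcier, Gaubert, Leclère [10] | horizon, recourse dimensions, number of constraint scenarios | general computable cost laws | exact |
| Buchheim [7] | two stages; noise dimension and number of rows, or number of columns (pseudo-polynomial) | uniform noise, fixed recourse | $\log(1/\varepsilon)$ |
| Dual dynamic programming [13, 14, 21] | state dimension | Lipschitz cost-to-go functions | ${\rm poly}(1/\varepsilon)$ iterations |
| Theorem 1 | treewidth, state dimension | independent Gaussian terms; polynomial in $L/\sigma$ | $\log(1/\varepsilon)$ |
| Theorem 3 | treewidth, state dimension, horizon | unimodular; polynomial in $L$ | exact |

Sampling solves two-stage problems of any dimension, with high probability, from ${\rm poly}(1/\varepsilon)$ scenarios [19]. To our knowledge, Theorems 1 and 3 are new even for $T=1$. They do not contain the theorem of [10], which allows hard constraints, arbitrary dependence between costs, and large numbers written in binary.

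Treewidth has been used for particular random network problems. Arnborg and Proskurowski [2] treat network reliability. Ando [1] treats the law of the longest path in an acyclic graph, with an approximation scheme for uniform lengths and an exact algorithm for standard exponential lengths. For a general linear problem, the information that crosses a separator is a whole convex function. We avoid computing its law by summing over optimal primal–dual pairs.

Several ingredients come from elsewhere.

- Studying a random linear problem through its optimal basis is classical; see Prékopa [16]. The use of normal fans and of regions that do not depend on the cost law follows [10].
- The bijection in Lemma 4 is Robinson's normal map [17], and (3) is a formula of Kac–Rice type.
- Writing such a formula with auxiliary commuting and anticommuting variables is the device of Parisi and Sourlas [15] for random-field models.
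- Braverman, Grigo and Rojas [6] used Gaussian smoothing and Taylor expansions to compute invariant measures to high precision.

### 5.2 Hardness outside the two settings

**Proposition 12.** *For $T=1$, computing $V_1(0)$ within $2^{-r}$, with $r$ in unary, is ♯P-hard in each of the following cases:*

1. *treewidth two, $L=2$, $A$ deterministic with entries in $\{0,\pm1,2\}$, and either $\sigma=0$ or $\sigma>0$ written in binary;*
2. *arbitrary stage graph, $\sigma>0$, and $L$ and $1/\sigma$ polynomially bounded;*
3. *arbitrary stage graph, unimodular instances, and $L=1$.*

*Proof.* Take $B=0$ throughout.

*Case 1.* We adapt the usual reduction from counting knapsack solutions. Let $a_0,\dots,a_m<2^n-1$ be positive integers with binary digits $a_{\ell j}$. Let $\zeta_0=1$, and let $\zeta_1,\dots,\zeta_m$ be uniform on $\{0,1\}$. Use variables in $[0,1]$, zero costs, unit penalties, $w_{\ell,0}=0$, and the rows

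$$v_\ell=\zeta_\ell,\qquad2w_{\ell,j+1}=w_{\ell,j}+a_{\ell j}v_\ell\quad(0\le j<n),\qquad\sum_{\ell\ge1}w_{\ell,n}\le w_{0,n}.$$

The equalities give $w_{\ell,n}=2^{-n}a_\ell\zeta_\ell$. A residual in one of them moves $w_{\ell,n}$ by at most its own size, so violating them does not pay. The value is thus $2^{-n}\mathbb E(\sum_{\ell\ge1}a_\ell\zeta_\ell-a_0)^+$. Subtracting the value for $a_0+1$ gives $2^{-n}\mathbb P[\sum_{\ell\ge1}a_\ell\zeta_\ell>a_0]$.

Apart from pendant trees, the graph consists of paths, each with one extra vertex $v_\ell$, joined at the last row. Its treewidth is at most two. Gaussian terms change the value by at most $\sigma L\mathfrak s$, which is negligible for an exponentially small $\sigma$.

*Case 2.* We count the independent sets of a graph with $n$ vertices and edge set $E\ne\emptyset$, which is ♯P-hard [20]. Use variables $v_a\in[-1,2]$ of mean cost $0$, and $w\in[0,4]$ of mean cost $1$. The rows $v_a=\zeta_a$, with $\zeta_a$ uniform on $\{0,1\}$, have penalty $2|E|+1$. The rows $v_a+v_b\le w$ for $ab\in E$, and the row $w\ge\vartheta$, have penalty $2$.

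Let $\mathcal E$ be the event that all Gaussian terms are at most $1/20$ in absolute value. On $\mathcal E$, the optimum satisfies all the perturbed rows, with $w$ as small as possible. The optimal values for $\vartheta=1.7$ and $\vartheta=1.3$ then differ by $0.4\,\mathbf c_w$ if $\zeta$ encodes an independent set, and by $0$ otherwise. Outside $\mathcal E$ they differ by at most $0.8$.

By symmetry, $\mathbb E[\mathbf c_w\mid\mathcal E]=1$. A polynomially bounded $1/\sigma$ gives $\mathbb P[\mathcal E^c]\le2^{-n-10}$. The difference of the two expected values therefore determines the number of independent sets.

*Case 3.* Computing the probability that a source is connected to a sink, when each arc is present with probability $1/2$, is ♯P-hard [20]. Consider circulations with independent capacities in $\{0,1\}$, and with a return arc of capacity $1$ and cost $-1$. The expected optimal cost is minus this probability. The matrix is totally unimodular. Unit penalties are exact, because a minimum cut gives optimal multipliers in $\{0,\pm1\}$. ∎

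Thus, unless ♯P-hard problems are polynomial, neither theorem holds without a restriction on the graph. Likewise, the dependence on $1/\sigma$ in Theorem 1 cannot be made logarithmic, and total unimodularity cannot be dropped from Theorem 3.

## 6 Conclusion

For problems with bounded variables, penalized constraints, a state of fixed dimension and data of polynomial magnitude, bounded treewidth makes the exponential sum over the normal fan computable.

- With independent Gaussian terms in all costs and right-hand sides, and $1/\sigma$ polynomially bounded, it gives algorithms polynomial in the horizon and in $\log(1/\varepsilon)$.
- With unimodular data, it gives a signed exact quantization of polynomial size, and exact solutions for a fixed horizon.

The degrees of the polynomials grow with $k$ and $d$, and we make no claim of practical efficiency.

**Perspectives.**

- Treat stages in which some rows are deterministic and totally unimodular while the others are Gaussian.
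- Decide whether the state can have large dimension when $T$ is fixed and the whole space-time graph has bounded treewidth.
- Apply Theorem 6, which needs only monotonicity and sparsity, to stochastic equilibrium problems.
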